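# Excursion Test: The Sample Complexity of Testing the Independence of Irrelevant Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multinomial Logit model is the standard model of discrete choice, and it is valid exactly when choices satisfy the Independence of Irrelevant Alternatives (IIA). How many observed choices does it take to test this assumption? Seshadri and Ugander (2019) proved a lower bound and left open the construction of a test with a finite-sample guarantee.

We propose the Excursion Test. It runs the random walk of Rank Centrality on fresh observations and uses the occupation times, which are exactly unbiased for the item weights. Consider any collection of choice sets over $n$ items, and let $d=\sum_C|C|$ and $S=\sum_C\sqrt{|C|}$. The test separates IIA from all choice systems at total variation distance $\delta$ with
$$O\big(\sqrt d/\delta^2+S^{2/3}/\delta^{4/3}\big)+\tilde O(n/\delta)$$
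samples. It needs no assumption on the weights, on how often each set is offered, or on a spectral gap.

We prove that the first two terms are necessary. This determines the sample complexity up to constants for all pairs, all $k$-subsets and all subsets. At fixed $\delta$, all pairs require order $n^{4/3}$ samples and all subsets require $2^{2n/3+o(n)}$. The known lower bounds were $n$ and $2^{n/2+o(n)}$.

## 1. Introduction

Much of the data about preferences comes as choices. A commuter picks one of several routes, a customer buys one of the displayed products, or an annotator prefers one of two answers. Such data is usually summarized by giving each item a weight and assuming that items are chosen in proportion to their weights. This assumption is equivalent to IIA (Luce 1959). When it fails, no vector of weights describes the choices, so one would like to check it against the data.

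We look for a test that $(a)$ applies to any collection of choice sets, $(b)$ assumes nothing about the weights or the frequencies of the sets, and $(c)$ uses as few samples as any test can.

**Related work.** The classical tests of McFadden, Tye and Train (1977) and Hausman and McFadden (1984) are justified asymptotically, for a fixed number of items. Seshadri and Ugander (2019) posed the finite-sample minimax problem. For collections with an Eulerian item–set incidence graph, they proved a lower bound of $\sqrt d/\delta^2$ divided by factors that depend on cycle lengths. They proposed no test and asked for one. They also conjectured that Hellinger separation gives the same rates. For general collections, we know of no upper bound better than the $O(d/\delta^2)$ samples needed to learn the whole distribution.

The closest positive result is due to Makur and Singh (2025). They test the Bradley–Terry–Luce model from repeated pair-wise comparisons on a known graph, with bounded odds and an expansion condition, and they match their lower bound on the complete graph. The idea of testing the model through the reversibility of the Rank Centrality chain is theirs. Rastogi et al. (2022) study two-sample testing for comparisons. Recent work on estimating the weights, such as Yang and Ma (2026) and Chierichetti et al. (2026), assumes that the model holds.

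Our starting point is Rank Centrality (Negahban, Oh and Shah 2017). A random walk that moves from losers to winners has the weights as its stationary distribution. Maystre and Grossglauser (2015) extended the walk to larger sets. Fotakis, Kalavasis and Tzamos (2022) ran it on fresh comparisons, rescaled by learned weights, to obtain perfect samples.

We also borrow from distribution testing and graph algorithms. The data-dependent norm in our statistic is a form of the flattening of Diakonikolas and Kane (2016). Our lower bound adapts the sign perturbation of Paninski (2008) and the heavy–light construction from closeness testing (Chan et al. 2014, Diakonikolas and Kane 2016). Our preprocessing uses expander decomposition (Kannan, Vempala and Vetta 2004), its link to effective resistance (Alev et al. 2018), and repeated contraction (Goranci et al. 2021).

**Our contributions.** The obvious approach is to estimate the weights and measure the squared residual of the fit. With $N$ samples, estimation error alone contributes about $n/N$ to this residual. That can exceed the signal an optimal test must detect.

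Rank Centrality offers a way around this, because its balance equations are *linear* in the weights. We run the walk so that each step consumes a new observation, and stop when it has spent a prescribed time at a root. The occupation times are then exactly unbiased for the weights, and their covariance is bounded by the inverse Laplacian on every graph. The inner product of two independent residuals therefore has no estimation bias.

The walk is affordable only on well-connected clusters of items whose weights are already known up to a constant factor. Our second step is to find such clusters from $\tilde O(n/\delta)$ samples, for arbitrary weights.

Finally, we prove lower bounds that match the two main terms of the test. They also disprove the Hellinger conjecture.

**Organization.** Section 2 gives the model and the test. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

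**Notation.** We write $[n]=\{1,\dots,n\}$, and $g(A)=\sum_{x\in A}g_x$ for a vector $g$. The symbols $c,K,K_0,K_1$ and the constants in $O(\cdot)$ are absolute. Constants in $O(\cdot)$ within the proofs do not depend on $K_0$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

## 2. Model, Problem Statement and Algorithm

### 2.1. Model

**Choice systems.** Let $\mathcal C$ be a known collection of subsets of $[n]$. Each set has at least two items, and each item lies in some set. Put
$$d=\sum_{C\in\mathcal C}|C|,\qquad S=\sum_{C\in\mathcal C}\sqrt{|C|}.$$
A *choice system* is a distribution $q(x,C)=w(C)P_C(x)$ on the $d$ pairs with $x\in C\in\mathcal C$. Here $w(C)$ is the probability that $C$ is offered, and $P_C(x)$ is the probability that $x$ is then chosen. Both are unknown. The system *satisfies IIA* if there are weights $\gamma\in(0,\infty)^n$ with $q(x,C)=w(C)\gamma_x/\gamma(C)$.

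**Testing problem.** We observe independent samples from $q$. We must decide whether $q$ satisfies IIA or is *$\delta$-far*, meaning at total variation distance at least $\delta$ from every IIA system. Let $N^*(\mathcal C,\delta)$ be the least number of samples with which some test makes the average of its two worst-case error probabilities at most $1/3$.

This is the problem of Seshadri and Ugander. They require $w(C)>0$, while we allow zeros. Error probabilities are continuous in $q$, so the difference affects only constants.

### 2.2. Excursion Test

A *stream of length $s$* is a rate-one Poisson process on $[0,s]$ whose points carry independent observations. Every step below uses new streams.

The test works with pilot weights $g\in(0,\infty)^n$ and a partition $\mathcal A$ of the items into *clusters*, each with an arbitrary root. Write $G_C(x)=g_x/g(C)$. An observation $(y,C)$ can be turned into an arc in two ways. Loops are discarded in both.

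- **Inner arc.** Let $A$ be the cluster of $y$. Draw $x\in C\cap A$ in proportion to $g$ and record $x\to y$. These arcs arrive at rates
$$a_{xy}=\sum_{C\ni x,y}q(y,C)\,\frac{g_x}{g(C\cap A)}.$$
- **Outer arc.** Draw $x\sim G_C$ and record an arc from the cluster of $x$ to the cluster of $y$. Denote the rates by $b_{ij}$, and call $\chi(g,\mathcal A)=\sum_{i\ne j}b_{ij}$ the *crossing mass*.

The inner rates define the Rank Centrality chain on each cluster, rescaled by $g$. Under IIA the quantity $(\gamma_x/g_x)a_{xy}$ is symmetric in $x$ and $y$. So the chain is reversible, with invariant measure proportional to $\gamma/g$.

**The walk.** The procedure $\mathrm{Walk}(t)$ reads a stream of length $600t$ and starts one walker at each root. Each item has a clock that runs only while a walker is there. When the clock of $x$ reaches the arrival time of an inner arc $x\to y$, the walker moves to $y$. A walker stops when its root's clock reads $t$. The output is $\hat u$, where $t\hat u_x$ is the final reading of the clock of $x$. If some clock reaches $600t$, the test rejects.

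Arcs with different tails form independent Poisson processes. Apart from this cutoff, the walkers are therefore independent Markov chains with rates $a_{xy}$.

**The residual.** For each set $C$, let $C^\circ$ be an intersection $C\cap A$ of largest $g$-weight. For $x\in C^\circ$ put
$$G^\circ_C(x)=\frac{g_x}{g(C^\circ)},\qquad \bar u_C=\sum_{y\in C^\circ}G^\circ_C(y)u_y,\qquad w^\circ(C)=\sum_{y\in C^\circ}q(y,C),$$
$$r(q,u)(x,C)=\bar u_C\,q(x,C)-w^\circ(C)\,G^\circ_C(x)\,u_x .\tag{1}$$
The residual is linear in $q$ and linear in $u$. It vanishes when the choices within every $C^\circ$ follow the weights $g_xu_x$.

For a large constant $K_0$, set
$$L=K_0\log\frac{2n}{\delta},\quad \delta_0=\frac{\delta}{600},\quad M=\Big\lceil\frac{nL^{25}}{\delta_0}\Big\rceil,\quad N=K_0\Big(\frac{\sqrt d}{\delta^2}+\frac{S^{2/3}}{\delta^{4/3}}\Big)+LM .$$

---
**Excursion Test**

1. *Calibrate.* Compute $(g,\mathcal A)$ by the procedure of Section 4.2, from streams of total length $O(LM)$.
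2. *Screen.* Reject if a stream of length $M$ yields more than $6\delta_0M$ outer arcs. Run $\mathrm{Walk}(M)$ 500 times, and reject unless $\hat u\in[1/2,2]^n$ every time.
3. *Choose a norm.* Let $N_C$ count the occurrences of $C$ in a stream of length $N$. For $x\in C^\circ$ put
$$\tilde w(C)=\frac{N_C}{N}+\frac{\sqrt{|C|}}{S}+\frac{|C|}{d},\qquad \nu(x,C)=\tilde w(C)\Big(G^\circ_C(x)+\frac1{|C|}\Big).$$
Define $\langle V,V'\rangle=\sum V(x,C)V'(x,C)/\nu(x,C)$, with norm $\|\cdot\|$.
4. *Compare two residuals.* Obtain $\hat u$ from $\mathrm{Walk}(N)$. Let $\hat q$ be the counts in another stream of length $N$, divided by $N$. Put $V=r(\hat q,\hat u)$, and repeat independently to get $V'$. Reject if $\langle V,V'\rangle\ge\delta^2/1024$, and accept otherwise.
---

## 3. Main Results

### 3.1. Excursion Test: Sample bound for general collections

**Theorem 1.** *For every collection $\mathcal C$ and every $\delta\in(0,1)$, the Excursion Test has both error probabilities at most $1/10$. Consequently,*
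$$N^*(\mathcal C,\delta)\le K\Big(\frac{\sqrt d}{\delta^2}+\frac{S^{2/3}}{\delta^{4/3}}+\frac n\delta\log^{26}\frac{2n}{\delta}\Big).$$

### 3.2. Information-theoretic lower bound

**Theorem 2.** *Let $\delta\le1/600$.*

*(a) If $d\ge K_1n$, then $N^*(\mathcal C,\delta)\ge c\sqrt d/\delta^2$.*

*(b) If $S\ge K_1n$, then $N^*(\mathcal C,\delta)\ge c\,S^{2/3}/\delta^{4/3}$.*

Some hypothesis of this kind is needed. If the incidence graph is a tree, every positive choice system satisfies IIA.

### 3.3. Optimal rates

If $S\ge n^{8/5}$, the last term of Theorem 1 is at most a constant times the middle term. Since $d\ge S$, the two theorems give the following.

**Corollary 1.** *Let $n$ exceed an absolute constant, let $\delta\le1/600$, and let $S\ge n^{8/5}$. Then*
$$N^*(\mathcal C,\delta)=\Theta\big(\sqrt d/\delta^2+S^{2/3}/\delta^{4/3}\big).$$

| Collection | $N^*(\mathcal C,\delta)$, up to absolute constants |
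|---|---|
| All pairs | $n/\delta^2+n^{4/3}/\delta^{4/3}$ |
| All $k$-subsets, $2\le k\le n-2$ | $k^{1/2}\binom nk^{1/2}/\delta^2+k^{1/3}\binom nk^{2/3}/\delta^{4/3}$ |
| All subsets | $n^{1/2}2^{n/2}/\delta^2+n^{1/3}2^{2n/3}/\delta^{4/3}$ |

**Corollary 2.** *Take the collection of all pairs, with $n$ large and $\delta\le c$, and measure separation in Hellinger distance. Then every test needs $\Omega(\min\{n^2,\ n^{4/3}/\delta^{8/3}\})$ samples.*

At $\delta=n^{-1/4}$ this bound is $\Omega(n^2)$, while $O(n^{5/3})$ samples suffice in total variation. So the two distances do not give the same rates.

### 3.4. Discussion of Results

First, the bounds agree up to constants and an additive $\tilde O(n/\delta)$ for *every* collection with $d\ge K_1n$. Indeed, if $S<K_1n$, then $S^{2/3}/\delta^{4/3}=O(n/\delta+1/\delta^2)$.

Second, the middle term is the price of not knowing how often each set is offered. If $w$ is known, we may take $\tilde w(C)=w(C)+|C|/d$, and the proof of Theorem 1 goes through without that term. Part (a) of Theorem 2 holds with the known frequencies $w(C)=|C|/d$.

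Third, testing can be much cheaper than the $n/\delta^2$ samples one expects to spend on estimating $n$ weights. When $d$ is a large constant times $n$ and $\delta$ is small enough, the answer is $\Theta(\sqrt n/\delta^2)$.

## 4. Proofs

We first prove Theorem 1 from five lemmas. The lemma on calibration is proved separately in Section 4.2, and the lower bounds in Section 4.3.

### 4.1. Proof of Theorem 1: General collections

The first lemma is a standard excursion computation (see Aldous and Fill 2002). It does not assume reversibility, so it also applies when IIA fails.

**Lemma 1.** *Let $(a_{xy})$ be the rates of an irreducible chain with root $o$, and let $u$ be its invariant measure with $u_o=1$. Run the chain from $o$ until it has spent time $t$ there. Let $t\hat u_x$ be the time spent at $x$, and put $f_x=\hat u_x/u_x-1$. Let $\Lambda$ be the matrix of the form*
$$\mathcal E(\phi)=\tfrac12\sum_{x,y}u_xa_{xy}(\phi_x-\phi_y)^2$$
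*on vectors that vanish at $o$. Then:*

*(i) $\mathbb Ef=0$ and $\mathrm{Cov}(f)\preceq(2/t)\Lambda^{-1}$.*

*(ii) For $x\neq o$ there is $R_x\le(\Lambda^{-1})_{xx}$ such that $t(1+f_x)$ is a sum of $\mathrm{Poisson}(t/R_x)$ independent exponential variables of mean $R_x$. In particular $\mathrm{Var}f_x=2R_x/t$, and $\mathbb P(|f_x|>s)\le2e^{-s^2t/(8R_x)}$ for $0<s\le1$.*

Call $(g,\mathcal A)$ *admissible* if the following hold:

- $\chi(g,\mathcal A)\le8\delta_0$;
- the chain on every cluster is irreducible;
- $u_x\in[1/4,4]$ and $R_x\le M$ for every non-root item $x$.

For an admissible pair, write $r=r(q,u)$.

**Lemma 2.** *If $q$ satisfies IIA, then with probability at least $0.99$, Step 1 returns an admissible pair and Step 2 does not reject.*

**Lemma 3.** *If $q$ has full support and $(g,\mathcal A)$ is not admissible, then Step 2 rejects with probability at least $0.99$.*

**Lemma 4.** *Let $(g,\mathcal A)$ be admissible. If $q$ satisfies IIA, then $r=0$. In every case, some IIA system $p$ has $\|q-p\|_1\le4\|r\|_1+\delta/2$.*

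**Lemma 5.** *Let $(g,\mathcal A)$ be admissible. With probability at least $0.95$, no walk in Step 4 is cut off, $\sum\nu\le8$, and*
$$\big|\langle V,V'\rangle-\|r\|^2\big|\le(\delta^2+\|r\|^2)/2000 .$$

*Proof of Theorem 1.* Suppose $q$ satisfies IIA. By Lemmas 2, 4 and 5, with probability at least $0.94$ the test reaches Step 4 and finds $\langle V,V'\rangle\le\delta^2/2000$. It then accepts.

Suppose next that $q$ has full support and is $\delta/2$-far. If Step 1 returns a pair that is not admissible, Lemma 3 applies. Otherwise Lemma 4 gives $\|r\|_1\ge\delta/8$. On the event of Lemma 5, Cauchy–Schwarz gives $\|r\|^2\ge\|r\|_1^2/8\ge\delta^2/512$. Hence $\langle V,V'\rangle>\delta^2/1024$, and the test rejects.

The streams have total length $O(N)$. We reject if they contain more than twice their expected number of observations, which adds at most $0.01$ to the error. The test now uses a fixed number of samples, so its rejection probability is continuous in $q$. Every $\delta$-far system is a limit of $\delta/2$-far systems with full support. This proves the theorem. ∎

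#### 4.1.1. Proof of Lemma 1

On the states other than $o$, define $H_{xy}=-u_xa_{xy}$ for $x\ne y$, and $H_{xx}=u_x\sum_ya_{xy}$, where the sum includes $y=o$. Invariance of $u$ gives $(H+H^T)/2=\Lambda$ and $\sum_xH_{xy}=a_{oy}$. Let $\Gamma=H^{-1}$. Starting from $x$, the expected time at $y$ before hitting $o$ is $\Gamma_{xy}u_y$.

Indexed by the root's clock, the excursions from $o$ form a Poisson process. Let $\ell_x$ be the time an excursion spends at $x$. Under the intensity measure of this process, $\ell_y$ has integral $\sum_xa_{ox}\Gamma_{xy}u_y=u_y$. By the Markov property, $\ell_x\ell_y$ has integral $u_xu_y(\Gamma_{xy}+\Gamma_{yx})$. Therefore $\mathbb Ef=0$ and $\mathrm{Cov}(f)=(\Gamma+\Gamma^T)/t$.

For a vector $z$, let $\phi=\Gamma z$. Then
$$\phi^T\Lambda\phi=z^T\Gamma z=z^T\phi\le(z^T\Lambda^{-1}z)^{1/2}(\phi^T\Lambda\phi)^{1/2}.$$
So $z^T\Gamma z\le z^T\Lambda^{-1}z$, which proves (i).

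Put $R_x=\Gamma_{xx}$. An excursion that visits $x$ spends there an exponential time of mean $u_xR_x$. By the formula for the mean, such excursions arrive at rate $1/R_x$. This gives the law in (ii). For $|\lambda|R_x\le1/2$,
$$\log\mathbb Ee^{\lambda tf_x}=\frac{t\lambda^2R_x}{1-\lambda R_x}\le2t\lambda^2R_x .$$
Taking $\lambda=\pm s/(4R_x)$ gives the tail bound. ∎

#### 4.1.2. Proof of Lemma 3

If $\chi>8\delta_0$, the count of outer arcs causes rejection, by Chebyshev's inequality. If $\mathbb P(\hat u_x\in[1/2,2])<0.99$ for some $x$, the 500 runs all pass with probability at most $0.99^{500}<0.01$. It remains to show that the pair is admissible when neither case occurs.

Every $x$ is then reachable from its root. Since $q$ has full support, $a_{xy}>0$ exactly when $a_{yx}>0$. So the chains are irreducible. Next, $e^{-M/R_x}=\mathbb P(\hat u_x=0)\le0.01$. This gives $R_x\le M/4$ and $\mathrm{Var}f_x\le1/2$.

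Markov's inequality gives $\mathbb P(\hat u_x\le2u_x)\ge1/2$, and Cantelli's inequality gives $\mathbb P(\hat u_x\ge u_x/2)\ge1/3$. Each of these events meets the event $\hat u_x\in[1/2,2]$. Hence $u_x\in[1/4,4]$. ∎

#### 4.1.3. Proof of Lemma 4

Let $Q_C(x)=G^\circ_C(x)u_x/\bar u_C$, a distribution on $C^\circ$. By (1),
$$r(x,C)=\bar u_C\big(q(x,C)-w^\circ(C)Q_C(x)\big).\tag{2}$$
Under IIA, $g_xu_x$ is proportional to $\gamma_x$ on each cluster. So $r=0$.

In general, let $p(x,C)=w(C)\tilde Q_C(x)$, where $\tilde Q_C$ is proportional to $g_xu_x$ on all of $C$. This is an IIA system, and $Q_C$ is $\tilde Q_C$ conditioned on $C^\circ$. Hence
$$\|q-p\|_1\le4\|r\|_1+2\sum_C\big(w(C)-w^\circ(C)\big)+2\sum_Cw(C)\,\tilde Q_C(C\setminus C^\circ).$$

If the chosen item lies outside $C^\circ$, its cluster has $G_C$-mass at most $1/2$. An outer arc is then produced with probability at least $1/2$. So the first sum is at most $2\chi$.

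Whatever item is chosen, an outer arc is produced with probability at least $G_C(C\setminus C^\circ)$. Since $\tilde Q_C\le16G_C$, the second sum is at most $16\chi$. Finally, $36\chi\le288\delta_0<\delta/2$. ∎

#### 4.1.4. Proof of Lemma 5

By Lemma 1(ii) and $N\ge LM$, a walk in Step 4 is cut off with probability at most $4ne^{-L/8}<0.01$. We may therefore analyze the walks without the cutoff.

*Properties of the norm.* Let $\kappa_C=w(C)/\tilde w(C)$ and $\kappa=\max_C\kappa_C$. We claim that with probability at least $0.97$,
$$\sum\nu\le8,\qquad \sum_C|C|\kappa_C^2=O\Big(d+\frac{S^2}N\Big),\qquad \kappa\le2+\frac{16S\log N}{N}.\tag{3}$$
The first bound holds when $\sum_CN_C\le2N$.

For the second, put $\lambda=Nw(C)$ and $\alpha=N\sqrt{|C|}/S$. For $j\ge1$ we have $j^{-2}\le6/((j+1)(j+2))$. Therefore
$$\mathbb E\kappa_C^2\le\frac{\lambda^2e^{-\lambda}}{\alpha^2}+6\le\frac{w(C)S^2}{N|C|}+6 .$$
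Multiply by $|C|$, sum over $C$, and apply Markov's inequality.

For the third, at most $N$ sets have $\lambda\ge16\log N$. Each of them has $N_C\ge\lambda/2$ except with probability $N^{-2}$. For the other sets, use $\tilde w\ge1/S$.

Fix a norm satisfying (3). The residual is bilinear, and $\hat q$ and $\hat u$ are independent and unbiased. So $\mathbb EV=r$. Let $\Sigma$ be the covariance operator of $V$ for the inner product $\langle\cdot,\cdot\rangle$. Then
$$\mathbb E\langle V,V'\rangle=\|r\|^2,\qquad \mathrm{Var}\langle V,V'\rangle=2\langle r,\Sigma r\rangle+\|\Sigma\|_F^2.\tag{4}$$
Write $\Sigma=\Sigma_1+\Sigma_2$, with $\Sigma_1=\mathrm{Cov}\,r(q,\hat u)$ and $\Sigma_2=\mathbb E\,\mathrm{Cov}(V\mid\hat u)$. We use that $\|\cdot\|_F$ is monotone on positive semidefinite operators.

*Bounding $\Sigma_1$.* Let $\bar f_C=\sum_xQ_C(x)f_x$. By (1) and (2),
$$r(q,\hat u)(x,C)-r(x,C)=\bar f_C\,r(x,C)-(Df)(x,C),$$
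where
$$(Df)(x,C)=w^\circ(C)\,\bar u_C\,Q_C(x)\,(f_x-\bar f_C).$$
Since $\mathbb E\bar f_C^{\,2}\le2M/N$, the first term has covariance of trace at most $2\|r\|^2/L$.

For the second term, note that $\bar u_CQ_C(x)\le4G^\circ_C(x)\le4\nu(x,C)/\tilde w(C)$. Hence
$$\|Df\|^2\le4\kappa\sum_Cw^\circ(C)\,\bar u_C\,\mathrm{Var}_{Q_C}(f).$$
Let $\mathcal E$ now denote the sum of the forms of all clusters. Keeping only the terms with $x,y\in C^\circ$ gives
$$2\mathcal E(f)\ge\sum_C\sum_{x,y\in C^\circ}\bar u_CQ_C(x)\,q(y,C)(f_x-f_y)^2\ge\sum_Cw^\circ(C)\,\bar u_C\,\mathrm{Var}_{Q_C}(f).$$
So $\|Df\|^2\le8\kappa\,\mathcal E(f)$ for every vector $f$. By Lemma 1(i) and the independence of the walkers, $\mathrm{Cov}(Df)$ has operator norm at most $16\kappa/N$. Its rank is at most $n$. Thus
$$\|\Sigma_1\|_F\le4\|r\|^2/L+32\kappa\sqrt n/N .\tag{5}$$

*Bounding $\Sigma_2$.* Given $\hat u$, the vector $NV$ is a Poisson sum. An observation $(y,C)$ with $y\in C^\circ$ contributes the vector
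$$\zeta=\sum_{x\in C^\circ}G^\circ_C(x)\,\hat u_x\,(e_{y,C}-e_{x,C}),$$
where $e_{x,C}$ are the coordinate vectors. Since $\mathbb E\hat u_x^2\le32$, Jensen's inequality gives, for every array $z$,
$$\mathbb E(z^T\zeta)^2\le64\,z(y,C)^2+64\sum_xG^\circ_C(x)\,z(x,C)^2 .$$
So $\Sigma_2$ is dominated by the diagonal operator with entries $64(q+w^\circ G^\circ)/(N\nu)$. By (2), $q\le16w^\circ G^\circ+4|r|$, so these entries are $O(\kappa_C+|r|/\nu)/N$. Using (3) and $\nu\ge1/d$,
$$\|\Sigma_2\|_F=O\Big(\frac{\sqrt d}N+\frac S{N^{3/2}}+\frac{\sqrt d\,\|r\|}{N}\Big).\tag{6}$$

*Conclusion.* We have $n\le d$ and $\sqrt n\log N=O(\sqrt N)$. So (3) gives $\kappa\sqrt n/N=O(\sqrt d/N+S/N^{3/2})$. By the choice of $N$, the bounds (5) and (6) yield
$$\|\Sigma\|_F=O(1/K_0)\,(\delta^2+\|r\|^2).$$
For large $K_0$, the lemma follows from (4) and Chebyshev's inequality. ∎

### 4.2. Proof of Lemma 2: Calibration

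The procedures in this section are defined for any $q$. We analyze them when $q$ satisfies IIA with weights $\gamma$. Here "with high probability" means with failure probability $O(L^{-2})$. There are $O(L)$ steps, so the total failure probability is below $0.01$ for large $K_0$.

Put $\varepsilon=L^{-6}$. Call $g$ *$B$-calibrated* if $\gamma_x/g_x$ varies by a factor of at most $B$ within each cluster. Progress is measured by the true crossing mass $\chi^*(\mathcal A)=\chi(\gamma,\mathcal A)$. This is the probability that two independent choices from the same random set fall in different clusters. We also use
$$h^2(g)=\sum_Cw(C)\sum_{x\in C}\Big(\sqrt{G_C(x)}-\sqrt{P_C(x)}\Big)^2 .$$

We need three tools. The first finds parts that expand in the *true* graph, although only a sample of that graph is seen.

**Lemma 6.** *Let $W$ be an unknown symmetric nonnegative matrix on a set $I$ of at most $n$ vertices. Let $v_i>0$ and $\theta>0$ be known, with $v(I)/v_{\min}\le e^L$ and $\theta Mv_{\min}\ge L$. From independent counts $X_{ij}\sim\mathrm{Poisson}(MW_{ij})$, $i<j$, one can compute a partition such that with high probability:*

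*(i) $W(U,A\setminus U)\ge\theta\min\{v(U),v(A\setminus U)\}$ for every part $A$ and every $U\subset A$;*

*(ii) the total weight between different parts is $O(\theta L\,v(I))$.*

**Lemma 7.** *Let $\mathcal F$ be a given set of weight vectors that contains $\gamma$. From $M$ observations one can compute $g\in\mathcal F$ with $h^2(g)\le L^{-24}\delta_0$, with high probability.*

**Lemma 8.** *Let $g$ be $e^{2\varepsilon}$-calibrated for $\mathcal A$, with $h^2(g)\le L^{-24}\delta_0$. From streams of total length $O(M)$ one can compute a coarser partition $\mathcal A'$ such that, with high probability, $g$ is $300$-calibrated for $\mathcal A'$ and*
$$\chi^*(\mathcal A')\le\max\{\delta_0,\ \chi^*(\mathcal A)/2\}.$$

*Proof of Lemma 2.* Start with singleton clusters and $g\equiv1$. A round begins with a $300$-calibrated pair and has three steps.

**Split.** Apply Lemma 6 to the inner arcs, with $W_{xy}=a_{xy}+a_{yx}$, $v\equiv1$ and $\theta=\delta_0/(nL^2)$. The parts become the new clusters. By (i), each lies within an old cluster.

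To analyze this step, let $c^{\mathcal A}_{xy}$ be the inner rates that $g=\gamma$ would give. They are symmetric and have three properties:

- they are within a factor $300$ of the inner rates of any $300$-calibrated $g$;
- they are at least $\sum_Cw(C)P_C(x)P_C(y)$;
- they can only increase, on pairs that stay together, when $\mathcal A$ is refined.

By (ii), splitting raises $\chi^*$ by $O(\theta Ln)\le\delta_0$. By (i), every $U\subset A$ in the new partition satisfies
$$c^{\mathcal A}(U,A\setminus U)\ge(\theta/600)\min\{|U|,|A\setminus U|\}.$$
We claim that on the new partition, for any $300$-calibrated $g$,
$$R_x=O(nL^3/\delta_0).\tag{7}$$
Indeed, $(\Lambda^{-1})_{xx}$ is the effective resistance between $x$ and its root, for the conductances $u_xa_{xy}\ge c^{\mathcal A}_{xy}/300^2$. Send a unit current from $x$ to the root, and sort the vertices by decreasing voltage, with $x$ first and the root last. The current out of the first $j$ vertices is one. Every edge of this cut has a voltage drop at least as large as the $j$-th gap. So that gap is $O\big(1/(\theta\min\{j,|A|-j\})\big)$. Summing over $j$ proves (7).

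**Refit.** Run $\mathrm{Walk}(M)$ and put $g'_x=g_x\hat u_x$, rejecting if some $\hat u_x=0$. By (7) and Lemma 1(ii), with high probability all $|f_x|\le\varepsilon/4$. In that case no clock reaches $600M$, and $g'$ is $e^{\varepsilon}$-calibrated.

Let $\mathcal F$ consist of the weight vectors whose ratio to $g'$ varies by a factor of at most $e^\varepsilon$ within each cluster. Then $\gamma\in\mathcal F$. Replace $g$ by the output of Lemma 7, which is $e^{2\varepsilon}$-calibrated.

**Merge.** Replace $\mathcal A$ by the output of Lemma 8.

After $j$ rounds, $\chi^*\le\delta_0+2^{-j}$ by induction. Perform $\lceil\log_2(1/\delta_0)\rceil$ rounds, and finish with one more Split and Refit. Then $\chi^*\le3\delta_0$, the bound (7) holds, and $u_x\in[e^{-2\varepsilon},e^{2\varepsilon}]$.

Let $b^*_{ij}$ be the outer rates that $g=\gamma$ would give. They are symmetric and sum to $\chi^*$. The laws $w(C)G_C(x)P_C(y)$ and $w(C)P_C(x)P_C(y)$ induce $b$ and $b^*$. So the data processing inequality for Hellinger distance gives, for any pair $(g,\mathcal A)$,
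$$\sum_{i\ne j}\Big(\sqrt{b_{ij}}-\sqrt{b^*_{ij}}\Big)^2\le h^2(g).\tag{8}$$
Hence $\chi\le(\sqrt{\chi^*}+h(g))^2\le4\delta_0$, and the pair is admissible. It passes Step 2 with high probability, by Chebyshev's inequality for the outer arcs and by (7) and Lemma 1(ii) for the walks. ∎

#### 4.2.1. Proof of Lemma 6

A partition optimized on the sample might expand only in the sample. We avoid this by drawing it from a Gibbs distribution. This is the exponential mechanism of McSherry and Talwar (2007), used to prevent overfitting as in Dwork et al. (2015).

Let $X(\mathcal P)$ be the total count between different parts of a partition $\mathcal P$. Draw $\mathcal P$ with probability proportional to $e^{-\Phi(\mathcal P)}$, where
$$\Phi(\mathcal P)=X(\mathcal P)+6\theta M\sum_{A\in\mathcal P}v(A)\log v(A).$$
Denote this probability by $F_{\mathcal P}(X)$, and put $p(\mathcal P)=\mathbb EF_{\mathcal P}(X)$.

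Suppose $\mathcal P$ violates (i). Then some $U\subset A$ has $v(U)\le v(A)/2$ and
$$\lambda:=MW(U,A\setminus U)<\theta Mv(U).$$
Let $\mathcal P'$ be obtained by splitting $A$ into $U$ and $A\setminus U$. This lowers the second term of $\Phi$ by at least $6\theta Mv(U)\log2\ge4\theta Mv(U)$.

Let $Y\sim\mathrm{Poisson}(\lambda)$ be the count between $U$ and $A\setminus U$, and let $X^0$ be $X$ with these entries set to zero. Adding one such edge leaves $\Phi(\mathcal P)$ unchanged and lowers the normalizing constant by a factor of at most $e$. Therefore
$$p(\mathcal P)\le\mathbb Ee^Y\cdot\mathbb EF_{\mathcal P}(X^0)=e^{(e-1)\lambda}\,\mathbb EF_{\mathcal P}(X^0).$$
Restricting to the event $Y=0$ gives
$$p(\mathcal P')\ge e^{-\lambda}e^{4\theta Mv(U)}\,\mathbb EF_{\mathcal P}(X^0)\ge e^{(4-e)\theta Mv(U)}p(\mathcal P)\ge e^Lp(\mathcal P).$$
Each $\mathcal P'$ arises from at most $n^2$ partitions $\mathcal P$. So (i) fails with probability at most $n^2e^{-L}$.

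For (ii), let $k=|I|$ and $s=k\log k+L$. There are at most $k^k$ partitions, and the hypotheses give $s\le2\theta Mv(I)$. Except with probability $e^{-L}$, the drawn partition has $\Phi(\mathcal P)\le\Phi(\{I\})+s$. This implies $X(\mathcal P)\le6\theta ML\,v(I)+s$.

A Poisson variable of mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So, except with probability $e^{-L}$, every partition whose expected count is at least $8s$ has at least half that count. This proves (ii). ∎

#### 4.2.2. Proof of Lemma 7

Let $\tau=M^{-2}$. Give each weight vector a *signature* as follows. Record the order of the items. For each gap between consecutive log-weights, record either that it is at least $\log(n/\tau)$, or else its value rounded down to a multiple of $\tau/n$. There are $e^{O(n\log(nM))}$ signatures.

The large gaps divide the items into blocks. Two vectors with the same signature have the same ratios within a block, up to a factor $e^\tau$. In any set $C$, the items outside the highest block that meets $C$ have total probability at most $\tau$. So the two vectors give choice distributions within total variation $O(\tau)$ on every set.

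Keep one member of $\mathcal F$ for each signature that occurs in $\mathcal F$. Output the kept vector of largest likelihood.

Let $\gamma'$ be the kept vector with the signature of $\gamma$. Replacing $\gamma$ by $\gamma'$ changes the law of the sample by $O(M\tau)$ in total variation, and changes $h$ by $O(\sqrt\tau)$. So assume $\gamma=\gamma'$. Apply Markov's inequality to the square root of the likelihood ratio. A given $g$ then has likelihood at least that of $\gamma$ with probability at most $e^{-Mh^2(g)/2}$. By a union bound, with probability $1-O(1/M)$ the output satisfies
$$h^2(g)=O\big(n\log(nM)/M\big)\le nL/M\le L^{-24}\delta_0.\qquad∎$$

#### 4.2.3. Proof of Lemma 8

The vertices are now the clusters, and we use outer arcs. Let $W_{ij}=b_{ij}+b_{ji}$ and $\deg_i=\sum_jW_{ij}$. In this proof, $u_i$ is the value of $\gamma/g$ at the root of cluster $i$. The quantity $(\gamma_x/g_x)\sum_Cw(C)G_C(x)P_C(y)$ is symmetric in $x$ and $y$, and $g$ is $e^{2\varepsilon}$-calibrated. So detailed balance holds approximately:
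$$u_ib_{ij}\le e^{4\varepsilon}u_jb_{ji}.\tag{9}$$

*The procedure.* Put $\theta=L^{-2}$ and $T=4L^5$.

1. Estimate the degrees, and let $v_i$ be twice the sum of the estimate and $\delta_0/n$. Then $\deg_i+\delta_0/n\le v_i\le3(\deg_i+\delta_0/n)$.
2. Partition the vertices by Lemma 6. From now on, use only arcs within a part. Let $\mathrm{in}_i$ and $\mathrm{out}_i$ be the total rates of such arcs at $i$.
3. Estimate $\mathrm{in}_i-\mathrm{out}_i$ within $\varepsilon v_i/4$. *Flag* $i$ if the estimate exceeds $\varepsilon v_i/2$ in absolute value.
4. The *forward walk* jumps from $i$ to $j$ at rate $b_{ij}/v_i$, and the *backward walk* at rate $b_{ji}/v_i$. Both are killed at flagged vertices. For each $i$, estimate within $1/32$ the probability that each walk from $i$ survives until time $T$. *Certify* $i$ if both estimates are at least $15/16$.
5. In each part, merge all certified vertices into one cluster.

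The accuracies in Steps 1 and 3 hold with high probability by Poisson tail bounds, since $\varepsilon^2Mv_i\ge L^{13}$. In Step 4, simulate $L^2$ walks in each direction from each $i$, using clocks as in Section 2.2. These runs advance any one clock by at most $L^2Tn/\delta_0\le M$. The same stream may be reused for different starting vertices and directions, since we need only a union bound.

*The merged clusters are calibrated.* Fix a part $A$, and let $\pi=v/v(A)$ on $A$. Since $v_i\ge\deg_i$, Lemma 6(i) and Cheeger's inequality (Sinclair and Jerrum 1989) give
$$\sum_{i,j\in A}b_{ij}(\phi_i-\phi_j)^2\ge\xi\,v(A)\,\mathrm{Var}_\pi(\phi),\qquad \xi=\theta^2/2 .$$
Start the forward walk at a certified vertex $i_0$. Let $\rho(t)$ be the density of the killed walk with respect to $\pi$. It vanishes at flagged vertices, and elsewhere
$$v_j\dot\rho_j=\sum_ib_{ij}\rho_i-\mathrm{out}_j\,\rho_j.\tag{10}$$
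It follows that
$$\frac{d}{dt}\sum_jv_j\rho_j^2=-\sum_{i,j}b_{ij}(\rho_i-\rho_j)^2+\sum_j(\mathrm{in}_j-\mathrm{out}_j)\rho_j^2 .$$
Unflagged vertices have $|\mathrm{in}_j-\mathrm{out}_j|\le\varepsilon v_j$, and $\mathbb E_\pi\rho\le1$. So $y=\mathbb E_\pi\rho^2$ satisfies $\dot y\le-\xi(y-1)+\varepsilon y$. We have $y(0)\le9n/\delta_0$, $\varepsilon\le\xi/20$ and $(\xi-\varepsilon)T\ge L$. Hence $y(T)\le1.1$.

Let $\mu$ be a $\pi$-median of $u$ on $A$. By Cauchy–Schwarz, the walk is alive and in $\{u>\mu\}$ at time $T$ with probability at most $\sqrt{1.1/2}<3/4$. It is alive with probability at least $7/8$. So it is alive and in $\{u\le\mu\}$ with probability at least $1/8$.

At an unflagged vertex $i$, the bound (9) gives
$$\sum_j\frac{b_{ij}}{v_i}\Big(\frac1{u_j}-\frac1{u_i}\Big)\le\frac{e^{4\varepsilon}\mathrm{in}_i-\mathrm{out}_i}{v_iu_i}\le\frac{6\varepsilon}{u_i}.$$
Thus $e^{-6\varepsilon t}/u$, evaluated along the walk and set to zero once it is killed, is a supermartingale. Since $e^{6\varepsilon T}\le2$, we obtain $1/u_{i_0}\ge1/(16\mu)$.

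The backward rates satisfy (9) with $1/u$ in place of $u$. The same argument then gives $u_{i_0}\ge\mu/16$. So $\gamma/g$ varies by a factor of at most $256e^{4\varepsilon}\le300$ on the merged cluster.

*The crossing mass halves.* Merging cannot increase $\chi^*$, so assume $\chi^*=\chi^*(\mathcal A)\ge\delta_0$. By (8) and Cauchy–Schwarz,
$$\sum_{i\ne j}|b_{ij}-b^*_{ij}|\le h(g)\big(2\sqrt{\chi^*}+h(g)\big)\le3L^{-12}\chi^* .\tag{11}$$
In particular $\sum_iv_i=O(\chi^*)$. By Lemma 6(ii), the arcs between different parts have total rate $O(\chi^*/L)$.

Since $b^*$ is symmetric, (11) gives $\sum_i|\mathrm{in}_i-\mathrm{out}_i|\le6L^{-12}\chi^*$. A flagged vertex has imbalance at least $\varepsilon v_i/4$. So the set $F$ of flagged vertices has $v(F)\le24L^{-6}\chi^*$.

Now start the forward walk from the measure $v$, so that $\rho(0)=1$ off $F$. By (10) and the maximum principle, $\rho(t)\le e^{\varepsilon t}\le2$ up to time $T$. Mass therefore enters $F$ at rate at most $2v(F)$. The total mass killed by time $T$ is at most $(1+2T)v(F)=O(\chi^*/L)$. The same holds for the backward walk.

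From an uncertified vertex, one of the two walks is killed with probability at least $1/32$. So the uncertified vertices have total weight $O(\chi^*/L)$.

An arc that still crosses after merging either joins different parts or touches an uncertified vertex. Such arcs have total $b$-rate $O(\chi^*/L)$. By (11), their total $b^*$-rate is at most $\chi^*/2$. ∎

### 4.3. Proof of Theorem 2: Information-theoretic lower bound

We construct two random nonnegative measures on the pairs $(x,C)$. After normalization, the first satisfies IIA and the second is usually $\delta$-far. We observe independent Poisson counts whose means are $N$ times the measure. In this section $N=KN^*$, for a large constant $K$.

When the total mass is at least $1/4$, the counts supply $N^*$ independent samples with probability at least $0.99$. The exceptional events below have total probability at most $0.05$ under each hypothesis. By the definition of $N^*$, the two laws of the counts must then be at total variation distance at least $1/5$. So their $\chi^2$-divergence is at least an absolute constant.

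**The perturbation.** In each set $C$, fix $\lfloor|C|/2\rfloor\ge|C|/3$ disjoint pairs of items. Suppose every item of $C$ has mass $z_C$. To *perturb $C$ by $s$*, choose a favored item in each pair by an independent fair coin. Give it mass $(1+s)z_C$, and give its partner mass $(1-s)z_C$.

**Lemma 9.** *Let $\lambda=N|C|z_C$. Let $U$ and $\tilde U$ be the laws of the counts on $C$ without and with the random perturbation. Then $1+\chi^2(\tilde U\|U)\le\exp(s^4\lambda^2/|C|)$. The two laws agree on outcomes with at most one observation.*

**Lemma 10.** *Perturb some of the sets by $s$, and let the vector $z$ list the value $z_C$ once for each perturbed pair. If $\|z\|_1^2\ge Kn\|z\|_2^2$, then with probability at least $0.99$ the resulting measure is at $\ell_1$-distance at least $s\|z\|_1/2$ from every multiple of an IIA system.*

*Proof of part (a).* Take $z_C=1/d$ for all $C$. This satisfies IIA with equal weights. For the alternative, perturb every set by $s=12\delta$.

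We have $\|z\|_1\ge1/3$ and $\|z\|_2^2\le1/d$. So Lemma 10 applies when $K_1$ is large, and it shows that the alternative is $\delta$-far. By Lemma 9, $1+\chi^2\le\exp(s^4N^2/d)$. Hence $N=\Omega(\sqrt d/\delta^2)$.

*Proof of part (b).* Put $\pi_C=N\sqrt{|C|}/S$, and call $C$ *small* if $\pi_C\le1/2$. Let $S'$ be the contribution of the small sets to $S$.

Suppose first that $S'<S/2$. The other sets have $\sqrt{|C|}>S/(2N)$, so $d\ge S^2/(4N)$. Part (a) applies because $d\ge S$. It gives $N^3=\Omega(Nd/\delta^4)=\Omega(S^2/\delta^4)$, as required.

Suppose now that $S'\ge S/2$. Put $\eta=600\delta\le1$, and give zero mass to the sets that are not small. Independently make each small set *heavy* with probability $\pi_C$, and *light* otherwise. A heavy set has total mass $1/N$. A light set has total mass $\lambda_C/N$, where $\lambda_C=\eta\pi_C$.

Under the null, the mass is uniform within each set. Under the alternative, the light sets are perturbed by $s=1/2$.

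The number of heavy sets has mean in $[N/2,N]$ and variance at most $N$, and the light mass is at most $\eta$. So the total mass lies in $[1/4,3]$ with probability at least $0.99$.

The sum of $\sqrt{|C|}$ over the light sets has mean at least $S/4$ and variance at most $S^2/(2N)$. So it is at least $S/8$ with probability at least $0.99$. Light sets have $z_C=\eta/(S\sqrt{|C|})$. Therefore
$$\|z\|_1\ge\frac{\eta}{24},\qquad\|z\|_2^2\le\frac{|\mathcal C|\,\eta^2}{S^2}\le\frac{\eta^2}{S}.$$
By Lemma 10, the normalized alternative is at total variation distance at least $\eta/576\ge\delta$ from IIA.

It remains to bound the divergence. Let $H$ be the law of the counts on a heavy set. On an outcome with $j\ge2$ observations, $U/H=e^{1-\lambda_C}\lambda_C^j\le e\lambda_C^2$. By Lemma 9, the divergence contributed by $C$ is at most
$$\sum\frac{(\tilde U-U)^2}{\pi_CH}\le\frac{e\lambda_C^2}{\pi_C}\,\chi^2(\tilde U\|U)=O\Big(\frac{\lambda_C^4}{\pi_C|C|}\Big)=O\Big(\frac{\eta^4N^3\sqrt{|C|}}{S^3}\Big).$$
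The sets are independent, so $1+\chi^2\le\exp\big(O(\eta^4N^3/S^2)\big)$. Hence $N=\Omega(S^{2/3}/\eta^{4/3})$. ∎

*Proof of Corollary 2.* For the collection of all pairs, either $N=\Omega(n^2)$ or every set is small. In the second case, use the construction of part (b) with a general $\eta\le1$.

The proof of Lemma 10 shows that any IIA system $p$ misorders pairs of total $z$-weight at least $\|z\|_1/4$. On such a pair, $q_x=3z_C/2$ and $q_y=z_C/2$, while $p_x\le p_y$. This also holds for any multiple of $p$, and it gives
$$(\sqrt{q_x}-\sqrt{p_x})^2+(\sqrt{q_y}-\sqrt{p_y})^2\ge\tfrac12(\sqrt{q_x}-\sqrt{q_y})^2=\Omega(z_C).$$
So the squared Hellinger distance from IIA is $\Omega(\eta)$. Take $\eta$ to be a large constant times $\delta^2$. ∎

#### 4.3.1. Proof of Lemma 9

Consider one pair, and two choices $\sigma,\sigma'\in\{\pm1\}$ of its favored item. Under $U$, the product of the two Poisson likelihood ratios has mean $\exp(2\sigma\sigma's^2\lambda/|C|)$. Its average over $\sigma$ and $\sigma'$ is
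$$\cosh(2s^2\lambda/|C|)\le\exp(2s^4\lambda^2/|C|^2).$$
Multiplying over at most $|C|/2$ pairs gives the bound. The second claim holds because the perturbation preserves the total mass of $C$ and the expected mass of each item. ∎

#### 4.3.2. Proof of Lemma 10

The perturbed pairs are the edges of a multigraph on $[n]$. Each linear order of the items orients these edges, and so defines a sign vector $\omega$. No order orients a cycle cyclically, including a cycle of two parallel edges. So this class of sign vectors has VC dimension less than $n$.

We use the following standard bound. For a class of sign vectors of VC dimension at most $n$, and independent fair signs $\sigma_k$,
$$\mathbb E\max_\omega\Big|\sum_kz_k\sigma_k\omega_k\Big|=O(\sqrt n\,\|z\|_2).$$
It follows from Dudley's entropy integral and the covering bound for VC classes, applied to the measure proportional to $z_k^2$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4).

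Let $\sigma_k$ indicate the favored item of pair $k$. For large $K$, Markov's inequality shows that the maximum is at most $\|z\|_1/2$ with probability at least $0.99$. On this event, every order ranks the favored item lower on pairs of total weight at least $\|z\|_1/4$.

Let $p$ be a multiple of an IIA system, and order the items by its weights. On a misordered pair with favored item $x$ and partner $y$, we have $p(x,C)\le p(y,C)$, while $q(x,C)-q(y,C)=2sz_C$. This pair contributes at least $2sz_C$ to $\|q-p\|_1$. Summing over the misordered pairs proves the lemma. ∎

## 5. Discussion

We have determined the sample complexity of testing IIA up to constants for every collection with $S\ge n^{8/5}$. For every other collection with $d\ge K_1n$, we have determined it up to an additive $\tilde O(n/\delta)$. The test rests on the description of the weights as the stationary measure of a random walk. Driving that walk with fresh observations gives an unbiased estimate whose covariance is controlled without a spectral gap.

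Three questions remain open.

1. We do not know whether the term $\tilde O(n/\delta)$ is necessary. For sparse collections and moderate $\delta$ it dominates, and our bounds do not match. We made no attempt to optimize its logarithmic factor.
2. Theorem 2 does not cover collections with $d<K_1n$, such as a single cycle.
3. Our guarantee concerns samples only. The procedures of Lemmas 6 and 7 take exponential time as written.
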